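# GOE statistics for the normalized Laplacian of preferential attachment graphs with large fixed out-degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local eigenvalue statistics of the normalized Laplacian of the Barabási–Albert graph on $n$ vertices. The out-degree $m$ stays fixed as $n\to\infty$. Given $\kappa\in(0,1)$, we assume $m\ge m_0(\kappa)$ and consider the eigenvalues within distance $(2-\kappa)/\sqrt{2m}$ of $1$. After averaging the energy over any fixed subinterval, their local statistics converge in probability to those of the Gaussian Orthogonal Ensemble. In particular, the level spacings of a single typical graph follow the Gaudin–Mehta law. In the same regime we prove an energy-averaged local law on all scales above the eigenvalue spacing, and an averaged form of eigenvector delocalization. The proof uses switchings to carry the cavity recursion of the Pólya–point graph down to these scales, and then shows that the oldest vertices act on the spectrum as Gaussian rows.

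## 1 Introduction

### 1.1 Motivation: from the limiting spectrum to level spacings

Kharouf [16] proved that the empirical spectral distribution of the normalized Laplacian
$$L=\mathrm{Id}-D^{-1/2}AD^{-1/2}$$
of the Barabási–Albert graph has a deterministic limit. This counts eigenvalues in intervals of fixed length. It leaves open how they are arranged on the scale $1/n$ of their spacing.

Simulations by Bandyopadhyay and Jalan [5] indicate that adjacency and Laplacian eigenvalues of scale-free networks are spaced like those of the Gaussian Orthogonal Ensemble (GOE). We prove this for the normalized Laplacian, in the bulk, when the out-degree is a large constant.

### 1.2 Preferential attachment and the Pólya–point graph

In the model of [6], each new vertex sends $m$ edges to older vertices chosen proportionally to their degrees. The average degree is bounded, the oldest vertices have degree of order $\sqrt n$, and the vertices are not exchangeable. The local limit is the Pólya–point graph [9, 13], whose Green function gives the limiting measure in [16].

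Global spectral laws are also known for dense preferential attachment [17], and for normalized Laplacians of independent-edge graphs with growing degrees [11]. Local convergence alone does not determine spacings: two disjoint copies of a graph have the same local limit as one copy.

### 1.3 Local spectral statistics of sparse graphs

GOE bulk statistics were proved for Erdős–Rényi and regular graphs of polynomially growing degree in [15, 7]. Bourgade and Huang [10] recently showed that a hierarchy of loop equations characterizes the limiting process. Bulk universality has since been proved for random regular graphs [14, 19], including every fixed degree $d\ge3$ at fixed energy [19]. With energy averaging, it holds for Erdős–Rényi graphs whose mean degree diverges at any rate [21]. We know of no earlier proof of random matrix statistics for preferential attachment with fixed out-degree.

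### 1.4 Our contribution

For fixed large $m$, we prove energy-averaged GOE statistics in the bulk (Theorem 2.3), together with an averaged local law and averaged delocalization (Theorem 2.4).

The mechanism comes from the hubs and the normalization. Merging the $k+1$ oldest vertices compresses the normalized adjacency matrix to a subspace of codimension $k$. The $k$ removed rows have norm of order one, and are sums of about $\sqrt n$ nearly independent terms. We show that they are Gaussian on the scale of the eigenvalue spacing. Since $k$ is arbitrary, this forces the loop equations.

Several tools come from earlier work:

- Resampling by switchings is modelled on [8].
- The tail bootstrap in Section 4 follows an idea of [1]. See [4] for related results on Galton–Watson trees.
- The hyperbolic convexity argument comes from [12], and the edge weights used with it are of the kind used in [3].
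- Stationary limits of Stieltjes transforms were studied in [2]. The effect of one Gaussian row is a step of the bead process [18].
- The final identification of the limit is the theorem of [10].

### 1.5 Organization

Section 2 gives the model and the results. Section 3 contains resolvent bounds and the switching lemma. Section 4 analyzes the cavity recursion, and Section 5 transfers it to the finite graph. Section 6 constructs the Gaussian rows. Section 7 derives the loop equations and completes the proof.

## 2 Model, operators and main results

### 2.1 The Barabási–Albert multigraph

We use the model of [16]. The graph $G_2$ has two vertices joined by $m$ edges. For $t\ge3$, vertex $t$ sends $m$ edges whose other endpoints are independent given $G_{t-1}$. Each equals $a$ with probability $d_{t-1}(a)/(2m(t-2))$, where $d_t$ is the degree in $G_t$. We write $d=d_n$.

An edge $e$ is labelled by its younger endpoint $e^+$, the *tail*, and an index in $\{1,\dots,m\}$. Its older endpoint $e^-$ is the *head*. The *position* of a vertex $v$ is $x_v=\sqrt{v/n}$.

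### 2.2 Operators

It is convenient to rescale the normalized Laplacian $L_n$:
$$H=\sqrt{2m}\,(\mathrm{Id}-L_n),\qquad R(z)=(H-z)^{-1},\qquad S_n(z)=\tfrac1n\operatorname{Tr}R(z).$$
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, with real orthonormal eigenvectors $u_i$. Let $\mu$ be the limiting spectral measure of $H$ given by [16], and $S$ its Stieltjes transform. We write $S_{sc}$ for the Stieltjes transform of the semicircle law on $[-2,2]$.

### 2.3 The local limit and the limiting point process

Given $x\in(0,1)$ and independent uniform variables $y_1,y_2,\dots$ on $[0,1]$, let $T_r$ be the index of the $r$-th value below $x$.

**Theorem 2.1** ([9], [13, Theorem 1.5]). *The graph $G_n$, marked by positions, converges locally in probability to the following multitype branching tree.*

- *The root has position $x$ with density $2x$, degree $T_m$, and children at positions $y_1,\dots,y_{T_m}$.*
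- *Any other vertex, at position $x$, has degree $d=T_m$ if it is younger than its parent (type $+$), and $d=T_{m+1}$ if it is older (type $-$). Its children have positions $y_1,\dots,y_{d-1}$.*

This is the usual Pólya–point tree, with its Gamma-mixed Poisson variables written as negative binomials. The root has mean degree $2m$, so the degrees of $G_n$ are uniformly integrable. Hence a property of all but $o(n)$ vertices or edges holds, with high probability, throughout a bounded neighborhood of a uniform vertex or edge.

A *Nevanlinna function* is a holomorphic function on $\mathbb C_+$ with nonnegative imaginary part. We extend it by $s(\bar w)=\overline{s(w)}$. It is *particle-generated* if its representing measure is a locally finite sum of unit masses. Let $\mathrm{Sine}_1$ be the bulk point process of the GOE, with intensity $1/\pi$.

**Theorem 2.2** ([10, Theorem 1.5], case $\beta=1$). *Let $s$ be a random particle-generated Nevanlinna function whose values have all moments. Suppose that*
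$$\mathbb E\Big[\big(s(w)^2+1+s'(w)\big)F+2\sum_l \partial_lF\;\partial_{w_l}\frac{s(w)-s(w_l)}{w-w_l}\Big]=0\tag{2.1}$$
*for all nonreal $w,w_l$ and all finite, possibly empty, products $F=\prod_l s(w_l)$. Here $\partial_l$ is the derivative in the variable $s(w_l)$. Then the poles of $s$ have the law of $\mathrm{Sine}_1$.*

### 2.4 Main results and roadmap

Fix $\kappa\in(0,1)$ and put $\mathcal B=(-2+\kappa,2-\kappa)$. The letter $I$ always denotes a compact subinterval of $\mathcal B$ of positive length.

**Theorem 2.3 (Bulk universality).** *There is $m_0(\kappa)$ such that the following holds for every fixed $m\ge m_0$ and every $I$.*

1. *On $\mathcal B$, the measure $\mu$ has a continuous positive density $\rho(E)=\frac1{2\pi}\sqrt{4-E^2}+O_\kappa(m^{-1/2})$.*
2. *Let $\Xi_{n,E}=\sum_i\delta_{n\pi\rho(E)(\lambda_i-E)}$. For every bounded, vaguely continuous function $\Phi$ of a point configuration,*
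$$\frac1{|I|}\int_I\Phi(\Xi_{n,E})\,dE\xrightarrow{\ \mathbb P\ }\mathbb E\,\Phi(\mathrm{Sine}_1).$$
3. *The empirical law of the spacings $n\rho(\lambda_i)(\lambda_{i+1}-\lambda_i)$, over $\lambda_i\in I$, converges weakly in probability to the Gaudin–Mehta spacing law of the GOE.*

By part 1, $\mathcal B$ contains a proportion of the eigenvalues arbitrarily close to one when $\kappa$ is small and $m$ is large. We make no claim for small $m$, for energies outside $\mathcal B$, or for a single fixed energy.

Call a deterministic sequence $\eta_n>0$ *mesoscopic* if $\eta_n\to0$ and $n\eta_n\to\infty$.

**Theorem 2.4 (Local law and delocalization).** *Under the same assumptions, every mesoscopic sequence satisfies*
$$\int_I\big|\Im S_n(E+i\eta_n)-\pi\rho(E)\big|\,dE\xrightarrow{\ \mathbb P\ }0.$$
*Moreover,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_{\lambda_i\in I}\sum_v u_i(v)^2\,\mathbf 1\{n\,u_i(v)^2>M\}=0 .$$

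**Roadmap of the proof.**

**Step 1: The cavity recursion.** A solution close to $S_{sc}$ is automatically much closer and has good moments. At real energies it satisfies a Liouville property.

**Step 2: Mesoscopic scales.** Switchings show that the Green functions of $G_n$ solve the recursion whenever $n\Im z\to\infty$. Step 1 then gives the local law and quantum ergodicity.

**Step 3: Gaussian rows.** These results supply the Lindeberg condition and the covariance in a central limit theorem for the rows of the oldest vertices.

**Step 4: Loop equations.** Gaussian integration by parts gives (2.1).

**Conventions.** From now on $E$ is uniform on $I$ and independent of the graph, except in Section 4, where it is a fixed real number. All statements are proved for every $I$, so we may enlarge $I$ slightly when needed. We write $X\approx X'$ if $X-X'\to0$ in probability.

## 3 Resolvent bounds and switchings

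### 3.1 Bounds at a random energy

For a finite signed measure $\sigma$, the weak-type inequality for the maximal Cauchy transform [20] states that
$$\mathrm{Leb}\Big\{E:\sup_{\eta>0}\Big|\int\frac{\sigma(dx)}{x-E-i\eta}\Big|>M\Big\}\le \frac{C\|\sigma\|}{M}.\tag{3.1}$$
It has the following immediate consequence.

**Lemma 3.1 (Tightness).** *Let a symmetric matrix $K$ and unit vectors $p,q$ be jointly independent of $E$. Then $\sup_{\eta>0}|\langle p,(K-E-i\eta)^{-1}q\rangle|$ is tight, uniformly over all such choices. The same holds for normalized traces.*

We use three further standard facts.

- The Ward identity is $\sum_v|R_{uv}|^2=\Im R_{uu}/\Im z$.
- Harnack's inequality gives $|f(w)|\le C_{w,w'}|f(w')|$ for Nevanlinna functions.
- A perturbation of rank $k$ changes the resolvent by at most $2k/\Im z$ in trace norm. So does a compression to codimension $k$, if the new resolvent is extended by zero.

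**Lemma 3.2 (Conservation of mass).** *Let $F_n$ be the Stieltjes transforms of random positive measures $\sigma_n$ on a fixed compact interval, independent of $E$.*

*(a) Suppose $F_n\to F$ in probability on $\mathbb C_+$, where $F$ is deterministic and continuous up to $\mathcal B$. Let $\eta_n\to0$. If $(\Im F(E)-\Im F_n(E+i\eta_n))_+\approx0$ for every $I$, then*
$$\int_I|\Im F_n(x+i\eta_n)-\Im F(x)|\,dx\approx0\qquad\text{and}\qquad F_n(E+i\eta_n)\approx F(E).$$

*(b) If $\Im F_n(E+i\eta_n)$ is uniformly integrable for every $I$ and every mesoscopic sequence, then so is $\Im F_n(E+i/n)$.*

*Proof.* (a) Let $\sigma$ be the measure of $F$, and let $\sigma_n'$ have density $\pi^{-1}\Im F_n(\cdot+i\eta_n)$. Then $\sigma_n'\to\sigma$ weakly in probability, so $\sigma_n'(I)\to\sigma(I)$. Scheffé's argument gives the first claim.

The Stieltjes transform of $\sigma_n'-\sigma$ is $F_n(z+i\eta_n)-F(z)$. The part of this measure on a slightly larger interval tends to zero in total variation, and is handled by (3.1). The remaining part tends weakly to zero and is supported away from $I$.

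(b) Let $M_n\to\infty$ and $\omega=\sqrt{M_n\wedge n}$. Put $Y=\Im F_n(\cdot+i/n)$ and $Y'=\Im F_n(\cdot+i\omega/n)$. Let $A=\{Y>M_n\}\cap I$, and let $A'$ be its $\omega/n$-neighborhood. Since $Y'$ is the Poisson smoothing of $Y$ at scale $(\omega-1)/n$, we have $\int_AY\le C\int_{A'}Y'$. Comparing Poisson kernels gives $Y'\ge cM_n/\omega\to\infty$ on $A'$. Hence $\mathbb E\int_AY\to0$. ∎

### 3.2 Switchings

Two edges $e,f$ are *switchable* if $\max(e^-,f^-)<\min(e^+,f^+)$. Switching exchanges their heads. It is an involution and preserves all degrees in $G_n$.

**Lemma 3.3.** *Suppose that $e,f$ are simple edges before and after switching, and let $t=\min(e^+,f^+)$. Switching multiplies the probability of the graph by $\exp(\epsilon_{e^-}+\epsilon_{f^-})$, where $|\epsilon_a|\le C_m/d_{t-1}(a)$, and $\epsilon_a=0$ if $a$ receives no multiple edge.*

*If $e,f$ are independent uniform edges, switching them whenever possible changes the law of $(G_n,e,f)$ by $o(1)$ in total variation.*

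*Proof.* Let $l_s(a)$ count the edges from $s$ to $a$. The probability of a list of heads is proportional to
$$\prod_a(d(a)-1)!\prod_{a,\,s\ge3}\psi\big(d_{s-1}(a),l_s(a)\big),\qquad \psi(d,l)=\frac{d^{\,l}}{d(d+1)\cdots(d+l-1)}.$$
We have $\psi=1$ for $l\le1$, and $\log\psi(d\pm1,l)-\log\psi(d,l)=O_m(d^{-2})$. A switching changes $d_{s-1}(a)$ by at most one, and only for $s>t$ and $a\in\{e^-,f^-\}$. The values $d_{s-1}(a)$ at times with $l_s(a)\ge2$ are distinct. Summing gives the first claim.

For uniform edges the ratio equals one with high probability, because $G_n$ is locally a tree. ∎

## 4 The cavity recursion

### 4.1 Cavity laws

A *message* is a triple $(y,d,g)$ consisting of a position, a degree $d\ge m$, and a number $g\neq0$ with $\Im g\ge0$. We write $\xi=2mg/d$, so that $|\xi|\le2|g|$. Given laws $\nu_y^\pm$ of messages with position $y$, put
$$\Pi_x=\int_0^x\nu_y^-\,dy+\int_x^1\nu_y^+\,dy .$$
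If $(y_j,d_j,g_j)$ are independent with law $\Pi_x$, the $y_j$ are uniform and define the indices $T_r$.

**Definition 4.1.** The family $(\nu^\pm_y)$ is a *cavity law at $z$* if, for almost every $x$, $\nu_x^\pm$ is the law of $(x,d,g)$, where $d=T_m$ for $+$, $d=T_{m+1}$ for $-$, and
$$g=-\Big(z+\frac1d\sum_{j<d}\xi_j\Big)^{-1}.\tag{4.1}$$
Messages may carry further coordinates with their own recursions.

The *star* of a cavity law has a center at position $x$ with density $2x$, degree $d=T_m$, and incoming messages $j=1,\dots,d$. Its central value $g_o$ is given by (4.1) with the sum over all $j\le d$. Its outgoing message $(x,d,\hat g_j)$ is given by the sum with the term $j$ omitted.

The *edge law* is the law of the pair (incoming message $j$, outgoing message $j$) under $\frac1{2m}\mathbb E\sum_{j\le d}$. The number of younger neighbors of the center is negative binomial with index $m$ and mean $m(1-x)/x$. Size-biasing it and subtracting one raises the index to $m+1$. It follows that under the edge law the two positions are independent and uniform. Given the positions, the messages are independent, with law $\nu^+$ at the larger position and $\nu^-$ at the smaller. In particular, **the edge law is symmetric**.

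### 4.2 Moments and stability

Let $\mathcal D=\{|\Re z|\le2-\kappa,\ 0\le\Im z\le1\}$. For a cavity law at $z\in\mathcal D$, set
$$\Lambda=\mathbb E_{\rm edge}\big[1\wedge\max(|g-S_{sc}(z)|,|\hat g-S_{sc}(z)|)\big].$$

**Proposition 4.2.** *There are $\varepsilon,C,m_0>0$ depending only on $\kappa$ with the following property. Let $m\ge m_0$, and suppose that $\Lambda\le\varepsilon$ or $\Im z=1$. Then, under $\nu_x^\pm$ for almost every $x$,*
$$\mathbb E\big[|g|^8+|g|^{-8}+\Im(-1/g)^{-8}\big]\le C,\qquad \mathbb E|g-S_{sc}(z)|\le Cm^{-1/2}.\tag{4.2}$$
*The same bounds hold for $g_o$.*

We call a cavity law satisfying (4.2) *regular*.

*Proof.* **Step 1: a tail bootstrap.** Let $\bar\nu=\frac12\int_0^1(\nu_y^++\nu_y^-)dy$, so that $\Pi_x\le2\bar\nu$. Put $p(t)=\bar\nu(\Im\xi\le t)$. The mean degree at position $y$ is at most $2m/y$, so
$$\bar\nu(d>m/t)\le\int_0^1\min(1,2t/y)\,dy\le3\sqrt t.\tag{4.3}$$

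Assume that $t^{1/24}\le1/32$ and $p(t)\le t^{1/12}$. Let $\Sigma=d^{-1}\sum_{j<d}\Im\xi_j$. If $\Sigma\le t/4$, then for some $N\ge m-1$ at least half of the first $N$ messages have $\Im\xi_j\le t$. Hence
$$\nu_x^\pm(\Sigma\le t/4)\le\sum_{N\ge m-1}(8p(t))^{N/2}\le2^{2-m}t^{(m-1)/48}=:\phi(t).\tag{4.4}$$
In particular $\nu_x^\pm(|g|>4/t)\le\phi(t)$.

Suppose that $d\le m/t$, that $\Sigma>t/4$, and that $|g_j|\le4/t$ for all $j\le m/t$. Then $|1/g|\le11/t$, and
$$\Im\xi\ge\frac{2m}d|g|^2\Sigma>\frac{t^4}{242}\ge t^5 .$$
For $m\ge100$ it follows that
$$p(t^5)\le3\sqrt t+(1+m/t)\phi(t)\le4\sqrt t\le(t^5)^{1/12}.$$
So the assumption passes from $t$ to $t^5$.

**Step 2: moments.** We have $\Im S_{sc}\ge c>0$ on $\mathcal D$. Fix $t_0$ with $t_0^{1/24}\le1/32$ and $\sqrt{t_0}<c$.

One message under the edge law has distribution $\int(y\nu_y^++(1-y)\nu_y^-)dy$. An event of probability $P$ under this law has $\bar\nu$-probability at most $2\sqrt P$; to see this, discard the positions within $\sqrt P/2$ of $0$ or $1$. If $|g-S_{sc}|\le c/2$ and $d\le m/\sqrt{t_0}$, then $\Im\xi>t_0$. Thus $\Lambda\le\varepsilon$ implies
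$$p(t_0)\le3t_0^{1/4}+2\sqrt{2\varepsilon/c}\le t_0^{1/12}$$
when $\varepsilon$ is small.

Step 1 now gives (4.4) at every $t_0^{5^l}$. Therefore $\nu_x^\pm(\Sigma\le t/4)\le t^{(m-1)/240}$ for all $t\le t_0$. For $m>2400$ this bounds the eighth moments of $|g|$ and $1/\Im(-1/g)$. When $\Im z=1$ these two bounds are trivial.

Finally, $|1/g|\le3+\sup_N N^{-1}\sum_{j\le N}|\xi_j|$. This is bounded in $L^8$ by Doob's inequality for reversed martingales.

**Step 3: stability.** Let $b(x)$ be the mean of $\xi$ under $\Pi_x$. Doob's inequality over $N\ge m-1$ gives, in $L^2$,
$$d^{-1}\textstyle\sum_{j<d}\xi_j=b(x)+O(m^{-1/2}),\qquad m/d=x+O(m^{-1/2}).$$
Hence $\mathbb E|1+(z+b(x))g|=O(m^{-1/2})$. It follows that $|z+b(x)|$ is bounded below and that, for both signs, $g=-(z+b(x))^{-1}+O(m^{-1/2})$ in $L^1$. Therefore
$$b(x)=-\int_0^1\frac{2y\,dy}{z+b(y)}+O(m^{-1/2}).$$
So $b$ is constant up to $O(m^{-1/2})$, and $b^2+zb+1=O(m^{-1/2})$. We have $\Im b\ge0$, whereas the second root $1/S_{sc}$ has imaginary part at most $-c$. Thus $b=S_{sc}+O(m^{-1/2})$. The estimates for $g_o$ are identical. ∎

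### 4.3 A Liouville property

**Lemma 4.3.** *Consider a regular cavity law at a real energy $E$.*

*(a) If the messages carry a second regular coordinate $g'$ obeying (4.1) at $E$, then $g'=g$ almost surely.*

*(b) Suppose they carry $J\in\mathbb R$ and $\tilde J\in\mathbb C$, both bounded in modulus by a constant times $\Im g$, with*
$$J=|g|^2\sum_{j<d}\frac{2m}{d\,d_j}J_j,\qquad\tilde J=g^2\sum_{j<d}\frac{2m}{d\,d_j}\tilde J_j.\tag{4.5}$$
*Then $J=\alpha\Im g$ for a constant $\alpha$, and $\tilde J=0$.*

*Proof.* In the star, put $a_i=|g_o|\Im\xi_i/d>0$, so that $\sum_i a_i\le1$. With $\ell_j^2=2m/(d\,d_j)$, define
$$\tau_j=a_j\sum_{i\ne j}a_i=\frac{\ell_j^2\,\Im g_j\,\Im\hat g_j}{|1-\ell_j^2g_j\hat g_j|^2}.$$
This weight is symmetric in the incoming and outgoing messages.

Let $\zeta$ be a function of a message, and let $\Psi\ge0$ be strictly convex with $\Psi(\zeta)$ integrable under the edge law. Suppose that
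$$\Psi(\hat\zeta_j)=\Psi\Big(\sum_{i\ne j}a_i\zeta_i\Big/\sum_{i\ne j}a_i\Big).\tag{4.6}$$
We claim that $\zeta$ is constant. Jensen's inequality gives $\sum_j\tau_j\Psi(\hat\zeta_j)\le\sum_i\tau_i\Psi(\zeta_i)$. By symmetry of the edge law, both sides have the same finite expectation. So equality holds, and since $d\ge3$, all $\zeta_i$ in the star coincide. The $m$ messages from older neighbors are independent with law $x^{-1}\int_0^x\nu_y^-dy$. Thus $\zeta$ is constant under this law for almost every $x$. These laws are nested, so the constant does not depend on $x$. This proves the claim.

(a) Take $\zeta=(g'-\Re g)/\Im g$ and
$$\Psi(\zeta)=\frac{|\zeta-i|^2}{\Im\zeta}=\frac{|g-g'|^2}{\Im g\,\Im g'}.$$
This function is strictly convex on $\mathbb C_+$ and is integrable by (4.2). The last expression is unchanged by $(g,g')\mapsto(-1/g,-1/g')$, which gives (4.6). So $\zeta$ is constant.

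Write $-1/g=u+iv$. The recursion gives $-1/g'=u+\zeta v$, while the definition of $\zeta$ gives $g'=(-u+\zeta v)/(u^2+v^2)$. Hence $\zeta^2=-1$, that is, $g'=g$.

(b) Take $\Psi(\zeta)=|\zeta|^2$, with $\zeta=J/\Im g$ or $\zeta=\tilde J/\Im g$. Then (4.5) gives (4.6). In the second case the constant satisfies $\zeta=(g/|g|)^2\zeta$. It vanishes because $g$ is not real. ∎

For $\Im z>0$, the Green functions of the descendant subtrees in Theorem 2.1 form a cavity law. Denote its variables by $g(z)$, $\xi(z)$ and $g_o(z)$, and put
$$\Upsilon(z)=\int_0^1\mathbb E_{\nu_x^+}[\xi(z)]\,dx.$$

**Corollary 4.4.** *The variables $g(z)$ and $g_o(z)$ extend continuously in $L^2$ to $\mathcal D$, and their law is regular there. Hence $S=\mathbb Eg_o$ and $\Upsilon$ are continuous on $\mathcal D$ and have positive imaginary parts.*

*Proof.* For $\Im z>0$, the quantity $\Lambda$ is continuous in $z$. Regularity implies $\Lambda<\varepsilon/2$ for large $m$. By Proposition 4.2 and connectedness, the law is regular whenever $\Im z>0$.

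Let $z_l,z_l'\to E$. By (4.2), the joint laws of $(y,d,g(z_l),g(z_l'))$ under $\nu_y^\pm dy$ are tight. Along a convergent subsequence every $\Pi_x$ converges, so the limit is a cavity law as in Lemma 4.3(a). Thus $g(z_l)-g(z_l')\to0$ in probability, and in $L^2$ by (4.2). The same follows for $g_o$. ∎

With $\rho=\Im S/\pi$, this proves Theorem 2.3(1).

## 5 The local law and quantum ergodicity

### 5.1 Cavity laws in the finite graph

Call $z=E+i\eta$ *admissible* if the following two conditions hold.

- The number $\eta\in[\eta_n,1]$ is a function of $G_n$, $E$ and an independent auxiliary variable, where $\eta_n$ is mesoscopic.
- With high probability, $\eta$ is unchanged by switching two uniform edges.

An *observable* is a diagonal matrix $B$ such that $B_{vv}$ is a fixed bounded, nonnegative, almost everywhere continuous function of the positions of $v$ and its neighbors. We take $B=0$ unless $\eta$ is deterministic and mesoscopic.

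Let $R^e$ be the resolvent of $H$ with the contribution of $e$ removed, keeping the original degrees. For any such resolvent $R'$, put $\mathbf r'_u=\sqrt\eta\,B^{1/2}R'\delta_u$. The message sent by an endpoint $u$ along $e$ consists of $x_u$, $d(u)$ and
$$g=R^e_{uu},\qquad J=\|\mathbf r_u^e\|^2,\qquad \tilde J=(\mathbf r^e_u)^{\mathsf T}\mathbf r^e_u.$$
The Ward identity gives $|\tilde J|\le J\le\|B\|\Im g$. The central values $R_{vv},J_v,\tilde J_v$ are defined in the same way from $R$.

**Proposition 5.1.** *For admissible $z$, the empirical law of the stars of $G_n$, with their messages and central values, is tight. Every subsequential limit in law, taken jointly with $z$, is almost surely the star of a cavity law at the limiting $z$, and satisfies (4.5). The same holds jointly for two admissible parameters.*

*Proof.* All resolvent entries and vector norms below are tight, by Lemma 3.1 and the Ward identity. Call $u,v$ *decoupled* for $R'$ if $R'_{uv}$, $(\mathbf r'_u)^*\mathbf r'_v$ and $(\mathbf r'_u)^{\mathsf T}\mathbf r'_v$ are all $\approx0$.

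We use the following consequence of the identity $R''=R'-R''VR'$.

$(*)$ Suppose $R''$ is obtained from $R'$ by a bounded perturbation $V$ on a tight number of vertices, all decoupled from $u$. Then $\mathbf r_u''\approx\mathbf r_u'$, and $R''_{vu}\approx R'_{vu}$ for any $v$ chosen independently of $E$.

**Step 1: distant edges.** Let $e,f$ be independent uniform edges. Let $R'$ be obtained by removing some edges near $e$. For $u$ near $e$,
$$\sum_v|R'_{uv}|^2=\frac{\Im R'_{uu}}\eta,\qquad\sum_v|(\mathbf r'_u)^*\mathbf r'_v|^2\le\frac{\|B\|\,\|\mathbf r_u'\|^2}\eta,$$
and the second bound also holds for the bilinear product. These sums are $o(n)$ in probability. So bounded neighborhoods of $e$ and $f$ are decoupled.

They remain decoupled after $f$ is removed. Indeed, $(*)$ applies near $e$, while near $f$ the new vectors are linear combinations of the old ones with tight coefficients.

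**Step 2: the two sides of an edge.** Let $N(e^\pm)$ consist of $e^\pm$ and its neighbors through edges other than $e$. We claim that $N(e^+)$ and $N(e^-)$ are decoupled for $R^e$.

Suppose that $e,f$ are switchable. The resolvent $R^{ef}$ with both edges removed is the same before and after switching. The matrix $B$ changes at four vertices only, which changes the vectors by $O(\sqrt\eta)$ in probability. The sets $N(e^+),N(e^-)$ of the switched graph are the sets $N(e^+),N(f^-)$ of the original graph, and these are decoupled by Step 1.

By Lemma 3.3, the claim holds for $R^{ef}$ on the event that $e,f$ are switchable. By $(*)$, it holds for $R^e$ on that event. The claim does not involve $f$, and the conditional probability that $f$ is switchable with $e$ is at least $2x_{e^+}(1-x_{e^+})-o(1)$. So the restriction can be dropped.

**Step 3: the recursion.** Let $v$ be a uniform vertex, with neighbors $u_j$ and edge weights $\ell_j=H_{vu_j}$. Let $g_j,\mathbf r_j$ belong to the incoming messages and $\hat g_j,\hat{\mathbf r}_j$ to the outgoing ones. Step 2 and the resolvent identity give
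$$R_{u_jv}\approx-\ell_jg_jR_{vv},\qquad R_{vv}\approx\hat g_j(1-\ell_jR_{u_jv}),$$
$$\mathbf r_{u_j}\approx\mathbf r_j-\ell_jg_j\mathbf r_v,\qquad\mathbf r_v\approx\hat{\mathbf r}_j-\ell_j\hat g_j\mathbf r_{u_j}.$$
Inserting these into $R(H-z)\delta_v=\delta_v$, we obtain
$$R_{vv}\Big(z+\sum_i\ell_i^2g_i\Big)\approx-1,\qquad\hat g_j\Big(z+\sum_{i\ne j}\ell_i^2g_i\Big)\approx-1,$$
$$\mathbf r_v\approx-R_{vv}\sum_i\ell_i\mathbf r_i,\qquad\hat{\mathbf r}_j\approx-\hat g_j\sum_{i\ne j}\ell_i\mathbf r_i .$$
The first line is (4.1). By Step 2, $\mathbf r_j$ is asymptotically orthogonal to $\hat{\mathbf r}_j$ for both products. So each $\ell_j\mathbf r_j$ is asymptotically orthogonal to the sum of the others. This gives (4.5) and its analogue for the central values.

**Step 4: independence.** The *half-star* at an endpoint of $e$ consists of its position, its degree, and the messages entering it through edges $e'\ne e$. By Step 2 applied to $e'$, and by Step 1, the sender of such a message is decoupled for $R^{e'}$ from all endpoints of $e$ and $f$. By $(*)$, the message is asymptotically unchanged by switching $e$ and $f$.

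Thus switching exchanges the two head half-stars and preserves the two tail half-stars. By Step 1 and $(*)$ applied to a third uniform edge, it also preserves the empirical law asymptotically.

Apply Lemma 3.3 and condition on the limiting empirical law. For every rational $t$, the two half-stars of an edge are then independent given $x_{e^-}<t<x_{e^+}$. Varying $t$ shows that they are independent given their positions, and that the law of each depends only on its own position and on whether it is a head or a tail.

The outgoing message is a function of the half-star. So there are laws $\nu_y^\pm$ such that each incoming message, given its position $y$ and the rest of the star, has law $\nu_y^\pm$. Theorem 2.1 gives the law of the positions, and Step 3 gives Definition 4.1. The argument is unchanged when messages at two parameters are recorded. ∎

### 5.2 Continuity in the spectral scale

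**Proposition 5.2.** *Let $\eta_n$ be mesoscopic. Then every limiting cavity law at $E+i\eta_n$ is regular.*

*Proof.* Let $R_{[e]}$ be the $2\times2$ block of $R(E+i\eta)$ on the endpoints of $e$. Let $\Lambda_n(\eta)$ be the average over all edges of
$$\mathbf 1\{d(e^+),d(e^-)\le m^2\}\,\big(1\wedge\|R_{[e]}-S_{sc}(E+i\eta)\|\big).$$
This quantity has three properties.

- The Ward identity gives $|\partial_\eta\Lambda_n|\le3/\eta$.
- The trace norm bound and the degree cutoff show that a switching changes $\Lambda_n(\eta)$ by at most $C_m/(n\eta)$.
- Along a limit in Proposition 5.1, $\lim\Lambda_n=\Lambda+O(m^{-1/2})$. Indeed, $R_{[e]}^{-1}$ has limiting diagonal entries $1/g,1/\hat g$ and off-diagonal entry at most $\sqrt{2/m}$. The cutoff is controlled by (4.3).

Take a geometric grid from $1$ down to $\eta_n$ with ratio $e^{-\varepsilon/30}$, the last step possibly shorter. Let $\vartheta$ be independent and uniform on $[\varepsilon/4,\varepsilon/2]$. Let $\eta^*$ be the first grid point where $\Lambda_n>\vartheta$, or $\eta_n$ if there is none.

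A switching changes $\eta^*$ with probability at most $\sum_{\rm grid}C/(n\eta)=o(1)$. So $E+i\eta^*$ is admissible. By construction, either $\eta^*=1$ or $\Lambda_n(\eta^*)\le3\varepsilon/5$. For large $m$, Proposition 4.2 therefore shows that every limiting law at $\eta^*$ is regular.

Consequently $\lim\Lambda_n(\eta^*)=O_\kappa(m^{-1/2})<\varepsilon/4$. Hence $\eta^*=\eta_n$ with high probability. ∎

This fixes $m_0(\kappa)$. From now on, constants may depend on $m$.

**Corollary 5.3.** *Let $\eta_n$ be mesoscopic. The empirical law over $v$ of $R_{vv}(E+i\eta_n)$, jointly with the positions in the star of $v$, converges in probability to the corresponding law for $g_o(E)$. For uniform $v$, the variables $\Im R_{vv}(E+i\eta_n)$ are uniformly integrable. Moreover $S_n(E+i\eta_n)\approx S(E)$.*

*Proof.* If $\eta_n'\to0$ slowly enough, the first claim holds for $\eta_n'$ by local convergence and Corollary 4.4. Propositions 5.1 and 5.2 and Lemma 4.3(a) give $R_{vv}(E+i\eta_n)\approx R_{vv}(E+i\eta'_n)$. So the claim holds for $\eta_n$.

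Also, $\mathbb E\Im R_{vv}(E+i\eta_n)\to\pi\mu(I)/|I|=\mathbb E\Im g_o(E)$. Convergence in law and convergence of means give uniform integrability. The last claim follows from Lemma 3.2(a). ∎

*Proof of Theorem 2.4.* The local law follows from Lemma 3.2(a). By Lemma 3.2(b), $Y_v(E)=\Im R_{vv}(E+i/n)$ is uniformly integrable for uniform $v$. If $nu_i(v)^2>M$, then $Y_v>M/2$ within distance $1/n$ of $\lambda_i$. So, for a slightly larger interval $I'$,
$$\frac\pi2\sum_{\lambda_i\in I}u_i(v)^2\,\mathbf 1\{nu_i(v)^2>M\}\le\int_{I'}Y_v\,\mathbf 1\{Y_v>M/2\}.$$
Average over $v$ and take expectations. ∎

### 5.3 Quantum ergodicity

For an observable $B$, set $\alpha_B(E)=\mathbb E[B_{oo}\Im g_o(E)]/\Im S(E)$, where the expectation is over the tree. This function is continuous on $\mathcal B$.

**Proposition 5.4.** *Let $R'$ be the resolvent of the compression of $H$ to a subspace of fixed codimension, chosen independently of $E$. Put $Y=\Im R'(E+i/n)$. Then*
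$$n^{-2}\operatorname{Tr}\big[\big((B-\alpha_B(E))Y\big)^2\big]\approx0 .$$

*Proof.* First take $z=E+i\eta$ with $\eta$ mesoscopic. By Lemma 4.3(b), in every limiting law we have $J_v=\alpha\Im R_{vv}$ and $\tilde J_v=0$. The identity $\sum_vJ_v=\operatorname{Tr}(B\,\Im R)$ and Corollary 5.3 identify $\alpha=\alpha_B(E)$.

Put $A=B-\alpha_B(E)$. We apply these facts to $B$ and to the identity matrix, and use uniform integrability. Both $\frac\eta n\operatorname{Tr}(AR^*AR)$ and $\frac\eta n\operatorname{Tr}(ARAR)$ tend to zero in $L^1$. Hence so does $\frac\eta n\operatorname{Tr}[(A\,\Im R)^2]$. Replacing $R$ by $R'$ costs $O(1/(n\eta))$.

In an eigenbasis of the compression, with eigenvalues $\lambda_i'$, this trace is a sum of nonnegative terms. Integrating the $(i,j)$ term over $|E-\lambda_i'|\le\eta$ gives
$$\mathbb E\,\frac1n\sum_{\lambda_i'\in I,\ |\lambda'_i-\lambda'_j|\le\eta}\big(B_{ij}-\alpha_B(\lambda_i')\delta_{ij}\big)^2\to0.\tag{5.1}$$

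The quantity in the statement equals $\sum_{i,j}P_iP_jA_{ij}^2$, where $P_i=(1+n^2(\lambda_i'-E)^2)^{-1}$. For fixed $M$, the terms with both eigenvalues within $M/n$ of $E$ have vanishing expectation by (5.1). The other terms sum to at most $2\|A\|^2\sum_{n|\lambda_i'-E|>M}P_i$, whose expectation is $O(1/M)$. ∎

## 6 Gaussian rows from the oldest vertices

### 6.1 Merging the oldest vertices

For fixed $b$, the ratio $d_n(b)/\sqrt n$ converges almost surely to a positive limit. Convergence holds because $d_t(b)/\prod_{2\le s<t}(1+\frac1{2(s-1)})$ is a martingale. For positivity, a one-step computation gives
$$\mathbb E\frac1{d_{t+1}(b)-1}\le\Big(1-\frac1{2(t-1)}\Big)\mathbb E\frac1{d_t(b)-1}+O(t^{-2}).$$
So $\mathbb E(d_n(b)-1)^{-1}=O(n^{-1/2})$, and Fatou's lemma applies.

Let $V_k$ be the space of vectors supported on $\{1,\dots,k+1\}$ and orthogonal to $(\sqrt{d(v)})_v$. These spaces are nested. Let $\phi_a$ be the unit vector of $V_a\ominus V_{a-1}$ with $\phi_a(a+1)>0$.

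Let $H_k$ be the compression of $H$ to $V_k^\perp$, and $R_k$ its resolvent. The operator $H_k$ is the rescaled normalized adjacency matrix of the graph in which $1,\dots,k+1$ are merged into one vertex. In particular, it depends only on that merged graph.

Fix $k$. Let $\mathcal P$ be the set of edges with $e^-\le k+1<e^+$, and let $N=|\mathcal P|$, which is of order $\sqrt n$. Put $p_e=\sqrt{2m/d(e^+)}\,\delta_{e^+}$, and write $K_{ef}=\langle p_e,Kp_f\rangle$ for a matrix $K$. Let $\lambda_i',u_i'$ be the eigenpairs of $H_k$, and let $P_i$ be as in Section 5.3. Set
$$Y=\Im R_k(E+i/n),\qquad c_n=\sum_iP_i^2,\qquad Q_{ij}=\frac nN\sum_{e\in\mathcal P}\langle u_i',p_e\rangle\langle u_j',p_e\rangle.$$

### 6.2 The neighbors of the hubs

The set $\mathcal P$ is too small for Section 5 to apply directly. We compare it with
$$\mathcal E_\delta=\{f:\ x_{f^-}\le\delta<x_{f^+}\},\qquad|\mathcal E_\delta|/n\approx2m\delta(1-\delta).$$

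**Lemma 6.1.** *Fix $r$. Let $z$ be fixed in $\mathbb C_+$, or let $z=E+i\eta_n$ with deterministic $\eta_n\ge1/n$. Consider the law of $\big(E,c_n,(R_k(z)_{e_ie_j})_{i,j\le r}\big)$, with $e_1,\dots,e_r$ independent and uniform either in $\mathcal P$ or in $\mathcal E_\delta$. The Prokhorov distance between the two laws tends to zero as $n\to\infty$ and then $\delta\to0$.*

*Proof.* Sample $e_i\in\mathcal P$ and $f_i\in\mathcal E_\delta$, and switch each $e_i$ with $f_i$. By the degree asymptotics, $x_{e_i^+}>\delta$ with probability $1-\delta+o(1)$, and only $O(\log n)$ vertices send two edges of $\mathcal P$. With high probability, the neighborhoods of the $f_i$ are disjoint trees avoiding the endpoints of the $e_j$. Finally, the degree of $e_i^-$ at time $\delta^2n$ tends to infinity.

Thus, outside an event of probability $O(r\delta)+o(1)$, Lemma 3.3 gives a probability ratio $1+o(1)$. The switchings preserve $N$, $|\mathcal E_\delta|$ and $V_k$, and they put the $f_i$ into $\mathcal P$. So the switched graph with the edges $f_i$ has the law of the original graph with the edges $e_i$, up to $O(r\delta)+o(1)$ in total variation.

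The change in $H_k$ has rank $O(r)$. Its norm is at most $C_r$ times the inverse square root of the smallest degree among the heads involved. By Theorem 2.1, this tends to zero in probability as $n\to\infty$ and then $\delta\to0$. The resolvent identity and Lemma 3.1 control the entries. For $c_n$, Lidskii's inequality bounds the integral over $E$ of its change by a constant times the trace norm of the perturbation. ∎

Put $\alpha=\Im\Upsilon(E)/\Im S(E)$.

**Proposition 6.2.** *Let $e,e_1,e_2,\dots$ be independent and uniform in $\mathcal P$.*

*(a) For mesoscopic $\eta_n$, the array $R_k(E+i\eta_n)_{e_ie_j}$ converges in law, jointly with $E$, to a diagonal array. Given $E$, its diagonal entries are independent copies of $\xi(E)$ under $\int_0^1\nu_x^+dx$. The analogue holds at fixed $z\in\mathbb C_+$.*

*(b) The variables $\Im R_k(E+i\eta_n)_{ee}$ and $Y_{ee}$ are uniformly integrable.*

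*(c) We have $\sum_{i,j}P_iP_j(Q_{ij}-\alpha\delta_{ij})^2\approx0$.*

*Proof.* (a) First sample from $\mathcal E_\delta$. Off-diagonal entries vanish by the Ward identity. On the diagonal we may replace $R_k$ by $R$, using the trace norm bound.

By Corollary 5.3, the diagonal entries converge to independent copies of $(2m/d)g_o$, evaluated at the tail of an edge crossing $\delta$. The position of that tail is uniform on $[\delta,1]$. As $\delta\to0$, the degree of the head diverges, so the variable $\xi$ sent by the head tends to zero. Hence $g_o$ approaches the outgoing message, which has law $\nu_x^+$. Now apply Lemma 6.1.

(b) By (a), $N^{-1}\sum_eR_k(z)_{ee}\approx\Upsilon(z)$ for fixed $z$. So the corresponding measures converge weakly, and $\mathbb E\Im R_k(E+i\eta_n)_{ee}\to\mathbb E\Im\Upsilon(E)$. This is the mean of the limit in (a), which gives the first assertion. Lemma 3.2(b) gives the second.

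(c) Put
$$a_n=\sum_{i,j}P_iP_jQ_{ij}^2=\frac1{N^2}\sum_{e,f\in\mathcal P}Y_{ef}^2,\qquad b_n=\sum_iP_i^2Q_{ii}.$$
The matrix $B=(2m\delta(1-\delta))^{-1}\sum_{f\in\mathcal E_\delta}p_fp_f^{\mathsf T}$ is an observable. By Proposition 5.4, the average of $Y_{ef}^2$ over $\mathcal E_\delta^2$ is $\approx\alpha_B^2c_n$. The argument for (a) and the bounds (4.2) give $\alpha_B\to\alpha$ as $\delta\to0$.

Averages of $Y_{ef}^2\wedge M$ are approximated, uniformly in $n$, by averages over $r$ sampled edges. So Lemma 6.1 gives
$$N^{-2}\sum_{e,f\in\mathcal P}(Y_{ef}^2\wedge M)\le\alpha^2c_n+o_{\mathbb P}(1).$$
Since $Y_{ef}^2\le Y_{ee}Y_{ff}$, part (b) removes the truncation. Thus $a_n\le\alpha^2c_n+o_{\mathbb P}(1)$, and
$$b_n\le\sqrt{a_nc_n}\le\alpha c_n+o_{\mathbb P}(1).$$

The variables $b_n\le N^{-1}\sum_eY_{ee}$ are uniformly integrable. Since $\int_{\mathbb R} P_i^2\,dE=\pi/(2n)$, both $\mathbb Eb_n$ and $\mathbb E[\alpha c_n]$ tend to $\frac12\mathbb E\Im\Upsilon(E)$. Therefore $b_n\approx\alpha c_n$. The nonnegative sum in (c) equals $a_n-2\alpha b_n+\alpha^2c_n$, so it tends to zero. ∎

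### 6.3 The microscopic limit

Let $X$ be the matrix whose columns are the projections of $H\phi_1,\dots,H\phi_k$ onto $V_k^\perp$. With $z=E+w/(n\Im S(E))$, consider the following functions of $w$:
$$\frac{S_n(z)-\Re S(E)}{\Im S(E)},\qquad\frac{n^{-1}\operatorname{Tr}R_k(z)-\Re S(E)}{\Im S(E)},$$
$$\frac{X^{\mathsf T}R_k(z)X-\Re\Upsilon(E)}{\Im\Upsilon(E)},\qquad\Im\Upsilon(E)\,\langle\phi_a,R(z)\phi_b\rangle .$$
By Lemma 3.1 and Harnack's inequality, they are tight for locally uniform convergence. Take a subsequence along which they converge in law jointly with $E$, for all $k,a,b$. Denote the limits by $s$, $s_k$, $M_k$ and $\Gamma_{ab}$, in this order. Put
$$\Gamma^{(k)}=(\Gamma_{ab})_{a,b\le k},\qquad h=\frac{E+\Re\Upsilon(E)}{\Im\Upsilon(E)}.$$
The poles of $s$ are the limit of $\Xi_{n,E}$ along the subsequence.

**Proposition 6.3.** *The limits have the following properties.*

*(a) The functions $s,s_k$ are particle-generated, and $|s-s_k|\le2k/\Im w$. As $\omega\to\infty$, $s(i\omega)\to i$ in probability.*

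*(b) Given $E$, the pair $(s,\Gamma)$ is stationary under real translations of $w$. The representing measure of $\Gamma^{(k)}$ is carried by the poles of $s$. The rank of each atom is at most the multiplicity of the corresponding point.*

*(c) Let $t_j$ be the poles of $s_k$, with multiplicity. On an extension of the probability space there are independent standard Gaussian vectors $Z_j\in\mathbb R^k$, independent of $(E,s_k)$, such that*
$$M_k(w)=s_k(w)\,\mathrm{Id}+\sum_j\frac{Z_jZ_j^{\mathsf T}-\mathrm{Id}}{t_j-w},\tag{6.1}$$
$$\Gamma^{(k)}=-(h+M_k)^{-1},\qquad s=s_k-\partial_w\log\det(h+M_k).\tag{6.2}$$

*Proof.* Vague limits of counting measures are counting measures. The rest of (a) follows from the trace norm bound and from Corollary 5.3, which holds for *every* mesoscopic sequence.

For (b), shifting $E$ by $t/n$ changes its law by $O(1/n)$ in total variation. Moreover, each eigenvalue of $H$ contributes an atom of rank at most one. It remains to prove (c).

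**Step 1: independent coefficients.** Let $\theta_t$ be the probability vector proportional to $(d_t(b))_{b\le k+1}$. It converges almost surely to a vector with positive entries. We can write $\phi_a(b)=\sqrt{\theta_n(b)}\,\chi_a(b;\theta_n)$. The functions $\chi_a(\cdot;\theta)$ are centered and orthonormal in $L^2(\theta)$, and are continuous in $\theta$. The entries of $H$ among the first $k+1$ vertices tend to zero. Hence, in norm,
$$X_a\approx N^{-1/2}\sum_{e\in\mathcal P}\chi_a(e^-;\theta_n)\,p_e.$$

We may generate $G_n$ in two stages. First run the merged graph. Then give each $e\in\mathcal P$ a head with law $\theta_{e^+-1}$, by applying the quantile function to an independent uniform variable.

Let $t_0=\lfloor\log n\rfloor$. Define new heads $\hat b_e$ from the same uniform variables and the law $\theta_{t_0}$, using fresh variables when $e^+\le t_0$. Since $\theta_t$ converges, only $o(N)$ heads change. So, in norm,
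$$X\approx\hat X=N^{-1/2}\sum_{e\in\mathcal P}p_e\sigma_e^{\mathsf T},\qquad\sigma_e=(\chi_a(\hat b_e;\theta_{t_0}))_{a\le k}.$$
By Lemma 3.1 we may replace $X$ by $\hat X$.

Condition on the merged graph, $E$ and $\theta_{t_0}$. The $\sigma_e$ are then independent and centered, have identity covariance, and are bounded by a tight constant.

**Step 2: the atoms.** The atom of $\hat X^{\mathsf T}R_k(E+\cdot/n)\hat X$ at $n(\lambda_i'-E)$ is the outer square of
$$\sqrt n\,\hat X^{\mathsf T}u_i'=\sum_e\sqrt{n/N}\,\langle u_i',p_e\rangle\,\sigma_e.$$
A window $n|\lambda_i'-E|\le M$ contains a tight number of indices. For these indices, the squared coefficients are at most $(1+M^2)\max_eY_{ee}/N$, which tends to zero by Proposition 6.2(b). The covariances are $Q_{ij}\mathrm{Id}\approx\alpha\delta_{ij}\mathrm{Id}$, by Proposition 6.2(c). After rescaling, Lindeberg's theorem shows that $M_k$ has representing measure $\sum_jZ_jZ_j^{\mathsf T}\delta_{t_j}$.

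**Step 3: the value at infinity.** Fix a unit vector $v\in\mathbb R^k$ and put $F_n=\langle\hat Xv,R_k\hat Xv\rangle$. At a mesoscopic parameter, $\Im F_n$ has conditional mean $N^{-1}\sum_e\Im(R_k)_{ee}\approx\Im\Upsilon(E)$. Its conditional variance is at most a tight constant times
$$N^{-2}\sum_{e,f}\big(\Im(R_k)_{ef}\big)^2.$$
Each summand is at most $\Im(R_k)_{ee}\,\Im(R_k)_{ff}$, so the variance tends to zero by Proposition 6.2(a) and (b). The same calculation gives $F_n(z)\approx\Upsilon(z)$ at fixed $z$.

Lemma 3.2(a) and polarization now give $M_k(i\omega)\to i\,\mathrm{Id}$ in probability as $\omega\to\infty$.

The series in (6.1) converges conditionally in $L^2$, and its variance at $i\omega$ is $O(\Im s_k(i\omega)/\omega)$. So the two sides of (6.1) have the same representing measure and the same limit at $i\infty$. They are therefore equal. Finally, (6.2) is the limit of the Schur complement formulas for the inverse and the determinant of $H-z$. ∎

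## 7 Loop equations and convergence of the local statistics

We work with the limits of Proposition 6.3. Put
$$\mathcal F=\sigma(E,s),\qquad q=\frac1{1+h^2},\qquad\gamma=-\frac1{h+i}=q(i-h).$$
Let $\Omega_\omega=\{|s(i\omega)-i|\le1/4\}$. This event belongs to $\mathcal F$, and its probability tends to one.

### 7.1 The Green function at the hubs

For $k\le2$ and large $\omega$, the event $\Omega_\omega$ implies $|s_k(i\omega)-i|\le1/2$. On the latter event,
$$\mathbb E\big[\|\Gamma^{(k)}(i\omega)\|^{16}\,\big|\,E,s_k\big]\le C.\tag{7.1}$$

To see this, note that $\|\Gamma^{(k)}\|\le\|(\Im M_k)^{-1}\|$ and $\Im M_k(i\omega)=\sum_jc_jZ_jZ_j^{\mathsf T}$, with $0\le c_j\le1/\omega$ and $\sum_j c_j\ge1/2$. For $\omega\ge200$, the sequence $(c_j)$ dominates a mixture of sequences equal to $1/200$ on exactly $100$ indices and zero elsewhere. The function $K\mapsto\operatorname{Tr}K^{-16}$ is convex on positive matrices. So (7.1) reduces to a negative moment of a Wishart matrix with $100$ degrees of freedom, which is finite.

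By Harnack's inequality, $\Gamma_{11}(w)$ is integrable on $\Omega_\omega$ for every $w$. Hence $u(w)=\mathbb E[\Gamma_{11}(w)\mid\mathcal F]$ is a well-defined Nevanlinna function.

**Proposition 7.1.** *Almost surely, $u=q(s-h)$.*

*Proof.* In this proof $\lambda_i$ denote the poles of $s$, with multiplicity, and $P_i=\omega/(\lambda_i^2+\omega^2)$. Write the measure of $u$ as $\sum_iq_i\delta_{\lambda_i}$, with equal weights at coinciding points. We will show that $q_i=q$ for all $i$.

**Step 1: first moments.** By (7.1), $u(i\omega)\to\gamma$ in probability. Vitali's theorem, applied to $u(\omega\,\cdot)$ and $s(\omega\,\cdot)$, gives $\omega u'(i\omega)\to0$ and $\omega s'(i\omega)\to0$. Since $\omega P_i^2=\frac12(P_i-\omega\partial_\omega P_i)$, we obtain, in probability,
$$\omega\sum_iP_i^2\to\frac12,\qquad\omega\sum_iP_i^2q_i\to\frac q2.\tag{7.2}$$

**Step 2: many hubs.** Let $W_\lambda$ be the atom of $\Gamma^{(k)}$ at a point $\lambda$ of multiplicity $r_\lambda$. By positivity and the rank bound,
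$$\operatorname{Tr}\big[(\Im\Gamma^{(k)}(i\omega))^2\big]\ge\sum_\lambda P_\lambda^2\operatorname{Tr}W_\lambda^2\ge\sum_\lambda P_\lambda^2\frac{(\operatorname{Tr}W_\lambda)^2}{r_\lambda}.$$
By (6.1) and (6.2), permuting the coordinates of the $Z_j$ preserves $s$. So the indices of $\Gamma^{(k)}$ are exchangeable given $\mathcal F$. Divide by $k^2$, condition on $\mathcal F$, apply Jensen's inequality and let $k\to\infty$. This gives
$$\sum_iP_i^2q_i^2\le\mathbb E\big[(\Im\Gamma_{12}(i\omega))^2\,\big|\,\mathcal F\big].\tag{7.3}$$

**Step 3: two hubs.** By (6.2), $\Gamma_{12}=(M_2)_{12}\det\Gamma^{(2)}$, and $\det\Gamma^{(2)}(i\omega)\to\gamma^2$ in probability. Given $(E,s_2)$, the variable $U=\sqrt\omega\,(M_2)_{12}(i\omega)$ satisfies
$$\mathbb E|U|^2=\Im s_2(i\omega)\to1,\qquad\mathbb EU^2=\omega s_2'(i\omega)\to0.$$
It is a Gaussian quadratic form, so its eighth moment is bounded when $|s_2(i\omega)-i|\le1/2$. Together with (7.1), this gives the uniform integrability needed to pass to the limit. Let $A_\omega$ be the right side of (7.3) multiplied by $\omega\mathbf 1_{\Omega_\omega}$. Then
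$$\mathbb EA_\omega\to\tfrac12\mathbb E|\gamma|^4=\tfrac12\mathbb Eq^2.$$

**Step 4: conclusion.** By (7.2) and (7.3),
$$0\le\omega\sum_iP_i^2(q_i-q)^2\le A_\omega-q^2/2+o_{\mathbb P}(1).$$
The negative part of $A_\omega-q^2/2$ is bounded and tends to zero in probability. The mean of $A_\omega-q^2/2$ also tends to zero. So this variable tends to zero in $L^1$, and
$$\omega^{-1}\sum_{|\lambda_i|\le\omega}(q_i-q)^2\to0\quad\text{in probability.}$$
The random measure $\sum_i(q_i-q)^2\delta_{\lambda_i}$ is stationary, so the ergodic theorem shows that it vanishes. Thus $u-qs$ is affine. Its limit at $i\infty$ is $\gamma-qi=-qh$. ∎

### 7.2 Integration by parts

**Proposition 7.2.** *The function $s$ satisfies the hypotheses of Theorem 2.2.*

*Proof.* Take $k=1$, and write $M=M_1$ and $\Gamma=\Gamma_{11}$. Then (6.2) reads
$$\Gamma=-(h+M)^{-1},\qquad s=s_1+\Gamma M'.$$
Fix a nonreal $w$, and let $\mathcal L=\sum_j(t_j-w)^{-1}Z_j\partial_{Z_j}$. From (6.1),
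$$\mathcal LM(w')=2\,\frac{M(w)-M(w')}{w-w'}.$$
Consequently, with functions evaluated at $w$ unless indicated,
$$\mathcal L\Gamma=2\Gamma^2M'=(s-s_1)\Gamma+\Gamma',\qquad\Gamma\,\mathcal Ls(w')=2\,\partial_{w'}\frac{\Gamma(w)-\Gamma(w')}{w-w'}.$$

Let $F_0$ be a smooth compactly supported function of finitely many values of $s$, including $s(w)$. We treat $s(w_l)$ and $s(\bar w_l)$ as separate Wirtinger variables. Let $F=F_0\,\chi(s(i\omega))$, where $\chi$ is a smooth cutoff equal to one near $i$ and supported within distance $1/4$ of $i$.

Gaussian integration by parts, given $(E,s_1)$, yields
$$\mathbb E[q^{-1}(M-s_1)\Gamma F]=\mathbb E[q^{-1}\mathcal L(\Gamma F)].$$
The series on the left converges in $L^2$. The series on the right converges absolutely in $L^1$, by (7.1) and Harnack's inequality. Since $(M-s_1)\Gamma=-1-(h+s_1)\Gamma$, we obtain
$$\mathbb E\,q^{-1}\Big[\big(1+(h+s)\Gamma+\Gamma'\big)F+2\sum_l\partial_lF\;\partial_{w_l}\frac{\Gamma(w)-\Gamma(w_l)}{w-w_l}\Big]=0.$$

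This expression is affine in $\Gamma$, with $\mathcal F$-measurable coefficients. By Proposition 7.1 we may replace $\Gamma$ by $q(s-h)$. Since $1+q(s^2-h^2)=q(s^2+1)$, the result is (2.1) for $F$.

The Nevanlinna representation gives
$$|s'(w)|\le\frac{|s(w)|}{|\Im w|},\qquad\Big|\partial_{w'}\frac{s(w)-s(w')}{w-w'}\Big|\le\frac{|s(w')|}{|\Im w|\,|\Im w'|}.\tag{7.4}$$
So the terms containing derivatives of $\chi$ are $O(1/\omega)$. Letting $\omega\to\infty$ gives (2.1) for $F_0$.

It remains to bound the moments. Write $\langle s\rangle=(1+|s(w)|^2)^{1/2}$. Take $F_0=\bar s^{\,2}\langle s\rangle^{p-4}\chi_0(|s|/K)$, where $\chi_0\ge0$ is a smooth cutoff equal to one near zero. By (2.1) and (7.4),
$$\mathbb E\big[|s|^4\langle s\rangle^{p-4}\chi_0(|s|/K)\big]\le C_{p,w}\,\mathbb E\langle s\rangle^{p-1}$$
uniformly in $K\ge1$. Let $K\to\infty$ and induct from $p=1$. All moments are finite. Dominated convergence then extends (2.1) to products of values of $s$. ∎

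### 7.3 Proof of Theorem 2.3

Part 1 was proved in Section 4. By Proposition 7.2 and Theorem 2.2, every subsequential limit in law of $\Xi_{n,E}$ is $\mathrm{Sine}_1$. Here both the graph and $E$ are random.

We now remove the average over the graph. For $T>0$, put
$$\Phi_T(E,\Xi)=\frac1T\int_0^T\Phi\big(\Xi-\pi\rho(E)t\big)\,dt.$$
The change of variable $E\mapsto E+t/n$, the continuity of $\rho$ and the tightness of $\Xi_{n,E}$ give
$$\int_I\Phi_T(E,\Xi_{n,E})\,dE\approx\int_I\Phi(\Xi_{n,E})\,dE .$$
The process $\mathrm{Sine}_1$ is ergodic, being a stationary Pfaffian process whose truncated correlations vanish at infinity. Hence
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E\big|\Phi_T(E,\Xi_{n,E})-\mathbb E\Phi(\mathrm{Sine}_1)\big|=0.$$
This proves part 2.

For part 3, let $f\in C_c(0,\infty)$. Let $\pi\ell$ be the length of the gap of $\Xi$ containing the origin, and put $\Phi(\Xi)=f(\ell)/\ell$. This function is bounded and almost surely continuous under $\mathrm{Sine}_1$, so part 2 extends to it. By size-biasing, $\mathbb E\Phi(\mathrm{Sine}_1)$ is the integral of $f$ against the Gaudin–Mehta law. On the other hand,
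$$\int_I\rho(E)\,\Phi(\Xi_{n,E})\,dE=\frac1n\sum_{\lambda_i\in I}f\big(n\rho(\lambda_i)(\lambda_{i+1}-\lambda_i)\big)+o(1).$$
Apply part 2 on a fine partition of $I$, and divide by $n^{-1}\#\{i:\lambda_i\in I\}\approx\mu(I)$. The empirical spacing law converges vaguely on $(0,\infty)$ to a probability measure, and therefore weakly. ∎
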